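# Minimax Off-Policy Traces under Bounded Action Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy Monte Carlo learning weights each return by a product of importance-sampling ratios. If a task of fixed duration is divided into $N$ steps, this can require exponentially many episodes in $N$. We determine how many are needed when the actions have *bounded influence*, meaning that the $\chi^2$ divergences between the two policies' next-state distributions sum to at most $L$ along every trajectory. We assume bounded ratios, a bounded return that depends on the actions only through the states, and finite state sets of unrestricted size. For fixed $L$, the minimax error then descends in a staircase: with $N^k\ll n\ll N^{k+1}$ episodes, it converges to a constant $\omega_k>0$. Any fixed accuracy $\varepsilon\in(0,1)$ other than these constants costs $\Theta(N^{k(\varepsilon)})$ episodes, where the integer $k(\varepsilon)$ is asymptotic to $2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Each limit $\omega_k$ is attained by a model-free incremental algorithm with $k+1$ eligibility traces and $k$ vectors of provisional weights. Its optimal coefficients are obtained non-constructively, and an explicit choice attains the exponent up to a factor $1+o(1)$ as $\varepsilon\to0$. The algorithm gives some returns negative weight. This is unavoidable: at small fixed accuracy, every estimator that is monotone in the returns needs exponentially many episodes.

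## 1. Off-policy traces and the time step

Eligibility traces let a learner assign credit over a fixed stretch of time, however many steps that stretch contains. On-policy, one compensates for a shorter step by moving λ toward one. Off-policy, this remedy fails. Suppose the target policy is deterministic and the behavior policy explores with a fixed probability on each step. The traces of Watkins's (1989) Q(λ) and of Retrace (Munos et al. 2016) then survive for a bounded expected number of steps, which is a vanishing amount of time.

Sutton, Mahmood, Precup and van Hasselt (2014) showed how to avoid bootstrapping at these deviations. Their algorithms hold part of each update in *provisional weights* and retract it when the behavior departs from the target. At $\lambda=1$ they are Monte Carlo algorithms, so they do not rely on the features being Markov. The statistical difficulty remains, however. A return spanning $N$ steps carries $N$ importance-sampling ratios (Precup et al. 2000), and halving the time step can square the second moment of their product.

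There is reason to think this cost excessive. When the step is short, each action usually does little, and the two policies induce state trajectories with comparable distributions. A learner that knew the dynamics could weight by the likelihood ratio of the state trajectory alone. We ask how much of this saving is available to a learner that knows neither the dynamics nor which of its actions mattered.

Earlier ways of shortening the product use additional structure. Marginalized and conditional importance sampling must know or learn a conditional expectation of the product (Liu et al. 2018, Rowland et al. 2020). Shen et al. (2021) must identify the states in which actions are irrelevant. Polynomial guarantees with hidden state have used coverage and revealing conditions (Zhang & Jiang 2025). Under a mixing assumption alone, the minimax exponent deteriorates with the mixing time measured in steps (Hu & Wager 2023).

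We instead expand the product in powers of $\rho_t-1$ and keep the terms of degree at most $k$. The expansion itself is known. Tang, Valko and Munos (2020) use it for policies that are close to each other. Farias et al. (2022) bound the bias of a related expansion for mixing chains with close transition kernels. Swaminathan et al. (2017) and Cortez-Rodriguez et al. (2023) obtain unbiased estimators of this kind when the expected outcome is assumed to have low degree in the actions. Here the policies may be far apart, the chain need not mix, the influence $L$ need not be small, and no degree bound is assumed.

Our first contribution is a bound on the truncation bias that is independent of $N$ and decays faster than exponentially in $k$ (Theorem 1). Our second is an incremental algorithm for the truncated forward view, exactly equivalent to it under offline updating (Theorem 3). Our third and main contribution is that, under the assumptions stated in the abstract, a fixed combination of these truncations is asymptotically minimax among all estimators, including the constant (Theorem 5). This holds even against estimators that observe the full state. Finally, we show that estimators monotone in the returns cannot achieve polynomial cost (Theorem 6).

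## 2. A truncated forward view

Fix $L>0$ and $\bar\rho\ge2$, and write $\sigma^2=\bar\rho-1$. An *$N$-step problem* has finite state and action sets, an initial distribution, transition probabilities $p_t(s'|s,a)$, a behavior policy $b_t(a|s)$, and a target policy $\pi_t(a|s)\le\bar\rho\, b_t(a|s)$. An episode consists of a trajectory $S_0,A_0,\ldots,A_{N-1},S_N$ and a return $G\in[-1,1]$. The conditional distribution of $G$ given the trajectory depends only on the state sequence. The quantity to be learned is $J=\mathbb E_\pi[G]$.

Let
$$\rho_t=\frac{\pi_t(A_t|S_t)}{b_t(A_t|S_t)},\qquad x_t=\rho_t-1 .$$
Given the history through $S_t$, the variable $x_t$ has mean zero and variance at most $\sigma^2$ under $b$. Also $|x_t|\le\sigma^2$.

Let $P_t^b(s'|s)=\sum_a b_t(a|s)p_t(s'|s,a)$, and define $P_t^\pi$ likewise. The effect of the change of policy on the next state is measured by
$$\xi_t=\frac{P_t^\pi(S_{t+1}|S_t)}{P_t^b(S_{t+1}|S_t)}-1,\qquad v_t=\mathbb E_b[\xi_t^2\mid S_t].$$
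Thus $v_t$ is the $\chi^2$ divergence between the two next-state distributions. We call $\sum_t v_t$ the *influence*. The class $\mathcal P_N$ consists of all $N$-step problems for which
$$\sum_{t=0}^{N-1}v_t\le L\quad\text{with probability one under } b. \tag{1}$$

Condition (1) holds with $L$ independent of $N$ in several familiar cases.

- *Jump processes.* Suppose the state changes with probability at most $\kappa/N$ under every action. Since $|\xi_t|\le\sigma^2$, we have $v_t\le\sigma^2\,\mathbb E_b[|\xi_t|\mid S_t]\le2\sigma^2\kappa/N$.
- *A few critical decisions.* Suppose that along every trajectory the transition depends on the action at no more than $m$ steps. Then (1) holds with $L=\sigma^2m$. These steps may be unknown and may depend on earlier events.
- *Diffusions with controlled drift.* Let $S_{t+1}=S_t+F(S_t,A_t)/N+\Sigma(S_t)Z_t/\sqrt N$, with $Z_t$ standard normal and $\|\Sigma(s)^{-1}(F(s,a)-F(s,a'))\|\le\kappa$. Joint convexity of the $\chi^2$ divergence gives $v_t\le e^{\kappa^2/N}-1\le2\kappa^2/N$ for $N\ge\kappa^2$. This state space is not finite, but Theorem 1 and its proof apply unchanged.

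The learner knows both policies and observes $n$ independent episodes under $b$, including their states. Its minimax error and sample complexity are
$$\mathcal R(n,N)=\inf_{\hat J}\sup_{\mathcal P_N}\mathbb E_b|\hat J-J|,\qquad n^*(\varepsilon,N)=\min\{n:\mathcal R(n,N)\le\varepsilon\}.$$

We now define the weights. For a set $I$ of times, write $x_I=\prod_{t\in I}x_t$, and similarly $\xi_I$. The usual weight $\rho_s\cdots\rho_{t-1}$ is the sum of $x_I$ over all $I\subseteq\{s,\ldots,t-1\}$. Its *truncation of order $j$* is
$$W^j_{s,t}=\sum_{I\subseteq\{s,\ldots,t-1\},\ |I|\le j}x_I ,$$
with $W^j=0$ for $j<0$. Separating the sets that contain $t$ gives
$$W^j_{s,t+1}=W^j_{s,t}+x_tW^{j-1}_{s,t}. \tag{2}$$
For $\boldsymbol\beta=(\beta_0,\ldots,\beta_k)$, let $W^{\boldsymbol\beta}=\sum_j\beta_jW^j$. We write $\hat J^k$ and $\hat J^{\boldsymbol\beta}$ for the averages of $W^k_{0,N}G$ and $W^{\boldsymbol\beta}_{0,N}G$ over the $n$ episodes. These estimators use only the ratios and the returns.

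For example, suppose the behavior follows a deterministic target with probability one half. The usual weight is $2^N$ if there is no deviation and zero otherwise. The weight of order one is one plus the number of agreements minus the number of deviations. For large $N$ it is negative about half the time.

The same truncation can be applied to the interim forward view of Sutton et al. (2014). For this purpose, let the features $\boldsymbol\phi_t\in\mathbb R^d$ and the parameters $\gamma_t,\lambda_t\in[0,1]$ be functions of $S_t$, and let the reward $R_{t+1}$ be a function of $(S_t,S_{t+1})$. For a fixed weight vector $\boldsymbol\theta$, define
$$\epsilon_{s,i}=R_{s+1}+\cdots+R_i-\boldsymbol\theta^\top\boldsymbol\phi_s,\qquad
\bar\delta_{s,i}=\epsilon_{s,i}+\boldsymbol\theta^\top\boldsymbol\phi_i,\qquad
c_{s,i}=\prod_{l=s+1}^{i}\gamma_l\lambda_l .$$
The error of order $j$ for time $s$, using data through time $t$, is
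$$\delta^j_{s,t}=\sum_{i=s+1}^{t}W^j_{s,i}\,c_{s,i-1}\Big[(1-\gamma_i)\epsilon_{s,i}+\gamma_i(1-\lambda_i^t)\bar\delta_{s,i}\Big], \tag{3}$$
where $\lambda_i^t=\lambda_i$ for $i<t$ and $\lambda^t_t=0$. Let $\delta^{\boldsymbol\beta}=\sum_j\beta_j\delta^j$. Order zero gives the on-policy interim λ-error. Any order $j\ge N$ gives the off-policy error of Sutton et al.

## 3. Analysis of the forward view

The terms discarded by truncation are very large as functions of the actions. We show that they become small after conditioning on the states. Define the *moments* of a problem by $m_I=\mathbb E_b[x_IG]$, so that
$$J=\sum_Im_I,\qquad \mathbb E_b[W^k_{0,N}G]=\sum_{|I|\le k}m_I. \tag{4}$$

**Lemma 1.** *For every $I$, $m_I=\mathbb E_b[\xi_IG]$.*

*Proof.* Given the state sequence, the probability of an action sequence is proportional to $\prod_t b_t(a_t|S_t)p_t(S_{t+1}|S_t,a_t)$. The actions are therefore conditionally independent, and the conditional mean of $x_t$ is $\xi_t$. The return is conditionally independent of the actions. □

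The next lemma controls both the bias and the variance.

**Lemma 2.** *Let $y_0,\ldots,y_{N-1}$ be bounded, with $y_t$ measurable with respect to $\mathcal F_{t+1}$, $\mathbb E[y_t|\mathcal F_t]=0$, and $\sum_t\mathbb E[y_t^2|\mathcal F_t]\le\Lambda$ almost surely. For all integers $j\le k$, let $X^j_0\in[-1,1]$ be constants and let $X^j_{t+1}=X^j_t+y_tX^{j-1}_t$. Then*
$$\mathbb E\big[(X^k_N)^2\big]\le\sum_{i\ge0}(X_0^{k-i})^2\frac{\Lambda^i}{i!}.$$

*Proof.* Let $w_t=\mathbb E[y_t^2|\mathcal F_t]$ and $r_t=\Lambda-\sum_{s<t}w_s\ge0$. Define
$$Y_t=\sum_{i\ge0}(X_t^{k-i})^2\frac{r_t^i}{i!}.$$
The series converges because $X_t^j$ is bounded uniformly in $j$. The variable $r_{t+1}$ is $\mathcal F_t$-measurable, and
$$\mathbb E[(X^j_{t+1})^2|\mathcal F_t]=(X^j_t)^2+w_t(X^{j-1}_t)^2 .$$
Collecting terms,
$$\mathbb E[Y_{t+1}|\mathcal F_t]=(X_t^k)^2+\sum_{i\ge1}(X_t^{k-i})^2\,\frac{r_{t+1}^i+i\,w_t\,r_{t+1}^{i-1}}{i!}\le Y_t,$$
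by the binomial expansion of $r_t^i=(r_{t+1}+w_t)^i$. Hence $\mathbb E[(X^k_N)^2]\le\mathbb E[Y_N]\le Y_0$. □

Define
$$B_k=\Big(\sum_{j>k}\frac{L^j}{j!}\Big)^{1/2},\qquad V_k(N)=\sum_{j=0}^{k}\frac{(\sigma^2N)^j}{j!}.$$

**Theorem 1.** *For every problem in $\mathcal P_N$ and every $k\ge0$,*
$$\big|\mathbb E_b[W^k_{0,N}G]-J\big|\le B_k,\qquad \mathbb E_b\big[(W^k_{0,N})^2\big]\le V_k(N).$$
*Consequently, $\mathbb E_b|\hat J^k-J|\le B_k+\sqrt{V_k(N)/n}$.*

*Proof.* Let $X^j_t$ be the sum of $\xi_I$ over $I\subseteq\{0,\ldots,t-1\}$ with $|I|>j$. These sums satisfy the recursion of Lemma 2 with $y_t=\xi_t$, the filtration generated by the states, and $\Lambda=L$. Their initial values are $0$ for $j\ge0$ and $1$ for $j<0$. Thus $\mathbb E_b[(X_N^k)^2]\le B_k^2$. By (4) and Lemma 1, the absolute bias is $|\mathbb E_b[X^k_NG]|\le B_k$.

For the second bound, apply Lemma 2 to (2), with $y_t=x_t$, the filtration generated by the full history, and $\Lambda=\sigma^2N$. The initial values are now $1$ for $j\ge0$ and $0$ for $j<0$. □

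The theorem can also be used for running rewards $r(S_t,A_t)$ of magnitude at most $1/N$ that depend directly on the action. Weight each one by $W^k_{0,t}\rho_t$. In expectation, the last ratio replaces the reward by its mean under $\pi$, which is a function of $S_t$. Summing over $t$ gives bias at most $B_k$ and second moment at most $\bar\rho V_k(N)$.

Next we transfer bias bounds to general $\gamma$ and $\lambda$. Let
$$\operatorname{bias}(\boldsymbol\beta)=\sup_N\sup_{\mathcal P_N}\big|\mathbb E_b[W^{\boldsymbol\beta}_{0,N}G]-J\big| .$$

**Theorem 2.** *Consider a problem in $\mathcal P_N$ and times $s<t\le N$. If $|\delta^0_{s,t}|\le D$ on every trajectory, then, at every state reachable at time $s$ under $b$,*
$$\Big|\mathbb E_b[\delta^{\boldsymbol\beta}_{s,t}\mid S_s]-\mathbb E_\pi[\delta^0_{s,t}\mid S_s]\Big|\le D\operatorname{bias}(\boldsymbol\beta).$$

*Proof.* By (2), $W^{\boldsymbol\beta}_{s,i}$ is a martingale in $i$ under $b$. Its multiplier in (3) is determined by $S_s,\ldots,S_i$. We may therefore replace $W^{\boldsymbol\beta}_{s,i}$ by $W^{\boldsymbol\beta}_{s,t}$ in expectation, obtaining
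$$\mathbb E_b[\delta^{\boldsymbol\beta}_{s,t}\mid S_s]=\mathbb E_b[W^{\boldsymbol\beta}_{s,t}\,\delta^0_{s,t}\mid S_s]. \tag{5}$$
The process started at $S_s$, with return $\delta^0_{s,t}/D$, is a problem in $\mathcal P_{t-s}$. □

## 4. Derivation of the backward view

We use the interim equivalence technique of Sutton et al. (2014), taking the update at time $t$ to be the change in the total forward-view update when the horizon advances by one step. Let $\delta_t=R_{t+1}+\gamma_{t+1}\boldsymbol\theta^\top\boldsymbol\phi_{t+1}-\boldsymbol\theta^\top\boldsymbol\phi_t$.

Advancing the horizon changes the term $i=t$ of (3) and adds a term $i=t+1$. For $s\le t$, using (2) and $\bar\delta_{t,t}=0$,
$$\begin{aligned}
\delta^j_{s,t+1}-\delta^j_{s,t}
&=c_{s,t}\Big[W^j_{s,t+1}(\bar\delta_{s,t}+\delta_t)-W^j_{s,t}\bar\delta_{s,t}\Big]\\
&=c_{s,t}\Big[W^j_{s,t+1}\delta_t+x_tW^{j-1}_{s,t}\bar\delta_{s,t}\Big].
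\end{aligned}$$
Multiplying by $\boldsymbol\phi_s$ and summing over $s\le t$ gives $\delta_t\boldsymbol e^j_t+x_t\boldsymbol u_t^{j-1}$, where
$$\boldsymbol e^j_t=\sum_{s\le t}c_{s,t}W^j_{s,t+1}\boldsymbol\phi_s,\qquad
\boldsymbol u^j_t=\sum_{s\le t}c_{s,t}W^j_{s,t}\bar\delta_{s,t}\boldsymbol\phi_s .$$
By (2) and the identity $\bar\delta_{s,t+1}=\bar\delta_{s,t}+\bar\delta_{t,t+1}$, these vectors can be maintained for $j\ge0$ by
$$\begin{aligned}
\boldsymbol z^j_t&=\boldsymbol\phi_t+\gamma_t\lambda_t\boldsymbol e^j_{t-1},\\
\boldsymbol e^j_t&=\boldsymbol z^j_t+(\rho_t-1)\boldsymbol z^{j-1}_t,\\
\boldsymbol u^j_{t+1}&=\gamma_{t+1}\lambda_{t+1}\Big(\boldsymbol u^j_t+(\rho_t-1)\boldsymbol u^{j-1}_t+\bar\delta_{t,t+1}\boldsymbol e^j_t\Big).
\end{aligned} \tag{6}$$
Here $\boldsymbol e^j_{-1}=\boldsymbol u^j_0=\boldsymbol0$, and all vectors of order $-1$ are zero. The weight update is
$$\Delta\boldsymbol\theta_t=\alpha\sum_{j=0}^k\beta_j\Big(\delta_t\boldsymbol e^j_t+(\rho_t-1)\boldsymbol u^{j-1}_t\Big). \tag{7}$$

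**Theorem 3.** *With $\boldsymbol\theta$ held fixed, the algorithm (6)–(7) satisfies, at every horizon $t$,*
$$\sum_{s<t}\Delta\boldsymbol\theta_s=\alpha\sum_{s<t}\delta^{\boldsymbol\beta}_{s,t}\boldsymbol\phi_s .$$
*It stores $k+1$ traces and $k$ provisional vectors, and it takes $O((k+1)d)$ operations per step.*

*Proof.* Sum the increments derived above. Only $\boldsymbol e^0,\ldots,\boldsymbol e^k$ and $\boldsymbol u^0,\ldots,\boldsymbol u^{k-1}$ are carried between steps. □

In particular, take $\lambda\equiv1$, $\gamma_t=1$ until $\gamma_N=0$, $\boldsymbol\theta=\boldsymbol0$, and a single feature that indicates time zero. The total update is then $\alpha W^{\boldsymbol\beta}_{0,N}G$, where $G$ is the sum of the rewards. The algorithm thus computes our estimators. With general features, it approximates the Monte Carlo solution.

**Corollary 1.** *Consider a problem in $\mathcal P_N$ with $\lambda\equiv1$, $\gamma_N=0$, all discounted returns $G_s$ in $[-1,1]$, and $C=\mathbb E_b\sum_{s<N}\boldsymbol\phi_s\boldsymbol\phi_s^\top$ positive definite. Use the weight $W^k$. Apply the accumulated updates after each independent episode, with positive step sizes satisfying $\sum\alpha_i=\infty$ and $\sum\alpha_i^2<\infty$. Then the weights converge almost surely to a vector $\boldsymbol\theta^k$ with*
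$$\frac1N\,\mathbb E_b\sum_{s<N}\big((\boldsymbol\theta^k-\boldsymbol\theta^{\rm MC})^\top\boldsymbol\phi_s\big)^2\le B_k^2,$$
*where $\boldsymbol\theta^{\rm MC}$ is the least-squares fit, under $b$, to the values $\mathbb E_\pi[G_s|S_s]$.*

*Proof.* Here $\delta^0_{s,N}=G_s-\boldsymbol\theta^\top\boldsymbol\phi_s$ and $\mathbb E_b[W^k_{s,N}|S_s]=1$. By (5), the expected episode update is $-\alpha C(\boldsymbol\theta-\boldsymbol\theta^k)$, where $\boldsymbol\theta^k$ is the least-squares fit to $\mathbb E_b[W^k_{s,N}G_s|S_s]$.

The update is affine in $\boldsymbol\theta$ with bounded coefficients. Hence $Y_i=\|\boldsymbol\theta_i-\boldsymbol\theta^k\|^2$ satisfies
$$\mathbb E[Y_{i+1}\mid\text{past}]\le(1+O(\alpha_i^2))Y_i-2c\,\alpha_iY_i+O(\alpha_i^2),$$
where $c>0$ is the least eigenvalue of $C$. By the theorem of Robbins and Siegmund (1971), $Y_i$ converges and $\sum\alpha_iY_i<\infty$ almost surely. Therefore $Y_i\to0$. The error bound follows from Theorem 1, because least-squares projection is nonexpansive. □

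## 5. Derivation of the optimal coefficients

The smallest bias attainable at order $k$ is
$$\omega_k=\inf_{\boldsymbol\beta\in\mathbb R^{k+1}}\operatorname{bias}(\boldsymbol\beta).$$
This number depends only on $k$, $L$ and $\bar\rho$. With $\omega_{-1}=1$, the sequence is nonincreasing.

Call a problem *$k$-blind* if $m_I=0$ whenever $|I|\le k$. Every estimator of order $k$ has mean zero on such a problem. Thus, if $\omega'_k$ is the supremum of $J$ over $k$-blind problems of all lengths, then $0\le\omega'_k\le\omega_k\le1$. We will prove that $\omega_k'=\omega_k$, which supplies the hard problems for the next section. We need three constructions.

*Binary problems.* A problem is binary if its actions are $0$ and $1$, with $b_t(1|s)=1/\bar\rho$ and $\pi_t(1|s)=1$ in every state. Any problem can be converted to a binary one by setting
$$p_t(\cdot|s,1)=P^\pi_t(\cdot|s),\qquad p_t(\cdot|s,0)=\frac{\bar\rho P_t^b(\cdot|s)-P_t^\pi(\cdot|s)}{\bar\rho-1}.$$
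The second expression is a distribution because $\pi\le\bar\rho b$. The conversion preserves $P^b$ and $P^\pi$. It therefore preserves the influence and, by Lemma 1, all the moments.

*Padding.* We may insert steps at which the state stays fixed under every action. At these steps $\xi_t=0$. Moments involving them vanish, while the other moments and the influence are unchanged.

*Parity problems.* Let the actions be $\pm1$, let $b$ be uniform, and let $\pi$ always choose $+1$, so that $x_t=A_t$. Fix a set $I$ of $j\ge1$ times and put $a=\min(1,\sqrt{L/j})$. For $t\in I$, let $S_{t+1}$ be a random sign with mean $aA_t$. After all other steps, let the state be a constant. Set $G=\prod_{t\in I}S_{t+1}$.

For $t\in I$ we have $\xi_t=aS_{t+1}$, and the influence is $ja^2\le L$. The only nonzero moment is
$$m_I=\mu_j:=\min(1,L/j)^{j/2}.$$
For $I=\emptyset$, take $G=1$ and $\mu_0=1$. The sequence $\mu_j$ is nonincreasing.

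**Lemma 3.** *For every $N$ there are coefficients $q_I$, indexed by the sets with $|I|\le k$, such that $|q_I-1|\le1/\mu_k$ and*
$$\Big|J-\sum_{|I|\le k}q_Im_I\Big|\le\omega'_k\quad\text{for every problem in }\mathcal P_N. \tag{8}$$

*Proof.* We use the duality argument of optimal recovery (see Donoho 1994). Let $\mathcal M$ be the set of moment vectors of problems in $\mathcal P_N$. It is symmetric, because $G$ can be negated. It is convex, because the initial state can select at random between two binary problems with disjoint state sets.

Let $\Pi$ be the projection onto the coordinates with $|I|\le k$. The parity problems and their negations show that $0$ is an interior point of $\Pi\mathcal M$. On this set, the function
$$\Phi(y)=\sup\Big\{\sum_Im_I:\ m\in\mathcal M,\ \Pi m=y\Big\}$$
is bounded and concave, so it has a supergradient $q$ at $0$. Every problem thus satisfies $J\le\Phi(0)+\langle q,\Pi m\rangle$. Since $\Phi(0)\le\omega'_k$, symmetry gives (8). Applying (8) to the parity problem on $I$ gives $\mu_{|I|}|1-q_I|\le1$. □

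These coefficients may depend on $N$ and on the particular times in $I$, so (6)–(7) need not be able to compute the corresponding weight. We remove both dependences using Ramsey's theorem, in the manner of the order-invariance argument of Yao (1981). The theorem states that, given $j$, a number of colors and a size $N_0$, every coloring of the $j$-element subsets of a sufficiently large set is constant on the $j$-element subsets of some set of size $N_0$ (Ramsey 1930).

**Theorem 4.** *For every $k\ge0$, $\omega_k=\omega'_k$, and there is a $\boldsymbol\beta^*\in\mathbb R^{k+1}$ with $\operatorname{bias}(\boldsymbol\beta^*)=\omega_k$. Moreover,*
$$\mu_{k+1}\le\omega_k\le B_k. \tag{9}$$

*Proof.* Fix $N_0\ge k$. Partition $[1-1/\mu_k,\,1+1/\mu_k]$ into finitely many intervals of length at most $4^{-N_0}$. For a large $N$, take the coefficients from Lemma 3 and color each $I$ by the interval containing $q_I$.

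Apply Ramsey's theorem successively for $j=1,\ldots,k$. If $N$ is large enough, we obtain a set $H$ of $N_0$ times such that the color of $I\subseteq H$ depends only on $|I|$. Choose $h_j$ in the interval belonging to size $j$, for $j=0,\ldots,k$.

Take any problem in $\mathcal P_{N_0}$ and pad it so that its original steps occur at the times in $H$. Since $\mathbb E_b[|x_t|\mid S_t]\le2$, we have $|m_I|\le2^{|I|}$, and hence $\sum_{I\subseteq H}|m_I|\le3^{N_0}$. From (8),
$$\Big|J-\sum_{|I|\le k}h_{|I|}m_I\Big|\le\omega'_k+(3/4)^{N_0}.$$
By padding, the same inequality holds for all shorter problems.

As $N_0\to\infty$, the vectors $(h_0,\ldots,h_k)$ stay in a compact set. Any limit point $h^*$ satisfies the inequality with right side $\omega'_k$, for every problem of every length. Put $\beta^*_j=h^*_j-h^*_{j+1}$, with $h^*_{k+1}=0$. Then $W_{0,N}^{\boldsymbol\beta^*}=\sum_{|I|\le k}h^*_{|I|}x_I$, so
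$$\omega_k\le\operatorname{bias}(\boldsymbol\beta^*)\le\omega'_k\le\omega_k .$$

Finally, a parity problem on $k+1$ times is $k$-blind and has value $\mu_{k+1}$. This gives the lower bound in (9), and Theorem 1 gives the upper bound. □

For an integer $K\ge L$ we have $\sum_{j\ge K}L^j/j!\le(L/K)^Ke^K$. Thus (9) yields
$$\Big(\frac{L}{k+1}\Big)^{(k+1)/2}\le\omega_k\le B_k\le\Big(\frac{eL}{k+1}\Big)^{(k+1)/2}\qquad(k+1\ge L). \tag{10}$$

## 6. Optimality among all estimators

We first show that observing the states need not help, following an idea of Robins and Ritov (1997). Consider two problems with the same state sets and the same state-independent policies. Attach to each $S_t$ a fresh tag drawn uniformly from $\{1,\ldots,K\}$. Then rename the state–tag pairs by a uniformly random permutation, drawn independently for each $t$ and held fixed across episodes. Each choice of permutations gives *relabeled copies* with the original values and influence.

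With probability at least $1-(N+1)n^2/K$, no two of the $n$ episodes have the same tag at the same time. This event is independent of the actions and returns. Given the event, the observed labels at each time are uniformly random distinct labels, also independent of the actions and returns. They serve only as internal randomness for the estimator.

Worst-case error is at least average error. Letting $K\to\infty$, a lower bound for randomized estimators that see only actions and returns therefore also bounds the supremum, over relabeled copies, of the error of estimators that see the states.

**Lemma 4.** *Consider a problem with state-independent policies, and let $f=\mathbb E_b[G\mid A_0,\ldots,A_{N-1}]$. Round its return at random to $\pm1$, preserving the conditional mean. Over relabeled copies of this problem and of its negation, the supremum of the error of any estimator is at least*
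$$|J|\Big(1-\sqrt{2n\,\mathbb E_b[f^2]}\Big).$$

*Proof.* By the preceding argument, we may assume that the estimator sees only actions and returns. The actions have the same distribution in the two problems. Given the actions, the return $g\in\{-1,1\}$ has probability $(1+gf)/2$ in one and $(1-gf)/2$ in the other.

The Hellinger affinity of one episode is therefore $\mathsf a=\mathbb E_b\sqrt{1-f^2}\ge1-\mathbb E_b[f^2]$. The total variation distance between the two data distributions satisfies
$$\mathrm{TV}\le\sqrt{1-\mathsf a^{2n}}\le\sqrt{2n\,\mathbb E_b[f^2]}.$$
Since $|\hat J-J|+|\hat J+J|\ge2|J|$, the two expected errors sum to at least $2|J|(1-\mathrm{TV})$. □

Now take a $k$-blind binary problem with $N_0$ steps, moments $m_I$, and value $J\ge0$. We *spread* it over $N\ge N_0$ steps as follows. Form $N_0$ consecutive blocks of $M=\lfloor N/N_0\rfloor$ times. At the start of each episode, draw one time from each block, uniformly and independently, and store these times in the state. At the selected time in block $i$, execute step $i$ of the original problem. At all other times, leave the state fixed. Spreading preserves the value and the influence.

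Each original moment $m_I$ gives rise to $M^{|I|}$ moments of the spread problem, one for each choice of a time from every block in $I$. Each of them equals $M^{-|I|}m_I$, and all other moments vanish.

In a binary problem, the functions $x_I/\sigma^{|I|}$ form an orthonormal basis for functions of the actions. Applying Parseval's identity to the spread problem and then to the original one gives
$$\mathbb E_b[f^2]=\sum_{|I|>k}M^{-|I|}\frac{m_I^2}{\sigma^{2|I|}}\le M^{-(k+1)}\sum_I\frac{m_I^2}{\sigma^{2|I|}}\le M^{-(k+1)}.$$
Lemma 4 now yields
$$\mathcal R(n,N)\ge J\Big(1-\sqrt{2n\,\lfloor N/N_0\rfloor^{-(k+1)}}\Big). \tag{11}$$
In the other direction, Theorems 1 and 4 give
$$\mathcal R(n,N)\le\sup_{\mathcal P_N}\mathbb E_b|\hat J^{\boldsymbol\beta^*}-J|\le\omega_k+\|\boldsymbol\beta^*\|_1\sqrt{V_k(N)/n}. \tag{12}$$
These two bounds give our main result.

**Theorem 5.** *Fix $L>0$ and $\bar\rho\ge2$, and consider the classes $\mathcal P_N$ of Section 2.*

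*(a) Let $k\ge0$ be an integer. If $N\to\infty$ with $n/N^k\to\infty$ and $n/N^{k+1}\to0$, then*
$$\mathcal R(n,N)\to\omega_k .$$
*The estimator $\hat J^{\boldsymbol\beta^*}$ attains this limit, with coefficients that depend on neither $n$ nor $N$.*

*(b) For $\varepsilon\in(0,1)$, let $k(\varepsilon)=\min\{k:\omega_k<\varepsilon\}$. If $\varepsilon$ is not one of the $\omega_k$, then, as $N\to\infty$,*
$$n^*(\varepsilon,N)=\Theta\big(N^{k(\varepsilon)}\big),$$
*with constants depending on $\varepsilon$, $L$ and $\bar\rho$.*

*(c) For every $\varepsilon\in(0,1)$, $\lfloor L\rfloor\le k(\varepsilon)\le eL+2\log(1/\varepsilon)$. As $\varepsilon\to0$,*
$$k(\varepsilon)=(2+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$
*The same asymptotic formula holds for $\min\{k:B_k<\varepsilon\}$, an order sufficient for the explicit estimator $\hat J^k$.*

*Proof.* (a) Since $V_k(N)=O(N^k)$, the right side of (12) tends to $\omega_k$. For each fixed $k$-blind problem, the right side of (11) tends to $J$. By Theorem 4, $J$ can be taken arbitrarily close to $\omega_k$.

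(b) Put $k=k(\varepsilon)$, so that $\omega_k<\varepsilon<\omega_{k-1}$. By (12), $O(N^k)$ episodes suffice. If $k\ge1$, Theorem 4 provides a $(k-1)$-blind problem with $J>\varepsilon$. By (11), error at most $\varepsilon$ then requires
$$n\ge\tfrac12(1-\varepsilon/J)^2\lfloor N/N_0\rfloor^k .$$
If $k=0$, at least one episode is needed, because $\mathcal R(0,N)=1$.

(c) If $k+1\le L$, then $\omega_k=1$ by (9). If $k+1>eL+2\log(1/\varepsilon)$, then (10) and the inequality $y\le e^{y-1}$ give $\omega_k\le e^{(eL-k-1)/2}<\varepsilon$. Finally, (10) shows that $\log(1/\omega_k)$ and $\log(1/B_k)$ are both $(\tfrac12+o(1))\,k\log k$. Inverting this relation gives the formula. □

Call an estimator *monotone* if it is nondecreasing in each observed return when the other data and any internal randomness are held fixed. Ordinary, weighted and clipped importance sampling are monotone. So is every estimator that gives the returns nonnegative weights computed from states and actions.

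**Theorem 6.** *The worst-case error over $\mathcal P_N$ of every monotone estimator is at least*
$$\tfrac14\min(1,\sqrt L)\,\big(1-ne^{-N/8}\big).$$

*Proof.* Spread the one-step parity problem over $N$ steps, keeping its actions $\pm1$. Its value is $\mu_1=\min(1,\sqrt L)$. Given the actions, its return is a sign with mean $\mu_1\bar A$, where $\bar A$ is the average action. Compare it with a problem that has the same dynamics and whose return is an independent sign with mean $\mu_1/2$.

Relabeling lets us ignore the states and preserves monotonicity. Couple the two data sets so that they have the same actions, and so that the first return is at most the second in every episode with $\bar A\le1/2$. By Hoeffding's inequality, all episodes have $\bar A\le1/2$ with probability at least $1-ne^{-N/8}$. On that event the first estimate is at most the second, although the first value exceeds the second by $\mu_1/2$. The two errors then sum to at least $\mu_1/2$. □

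We close by examining a stronger and a weaker form of condition (1).

**Proposition 1.** *(a) Suppose (1) is strengthened to $v_t\le L/N$ for all $t$. Then, for every $1\le j\le N$, the minimax error is still at least $\tfrac12\mu_j\big(1-\sqrt{2n(j/N)^j}\big)$.*

*(b) Suppose (1) is weakened to a bound of $L$ on the expected influence under each policy. Then every sufficiently small fixed error requires $\exp(\Omega(N^{1/3}))$ episodes.*

*Proof.* Both constructions use the actions and policies of the parity problems.

(a) At each step, independently with probability $j/N$, let the state record a sign with mean $aA_t$, where $a=\min(1,\sqrt{L/j})$. Otherwise the state stays fixed. Then $v_t=a^2j/N\le L/N$. Let $G$ be the product of the first $j$ recorded signs, or zero if there are fewer than $j$.

The moment $m_I$ equals $\mu_j$ times the probability that $I$ is the set of the first $j$ recording times. Each such probability is at most $(j/N)^j$, so $\mathbb E_b[f^2]=\sum_Im_I^2\le(j/N)^j$. A binomial distribution with integer mean has that mean as its median (Kaas & Buhrman 1980), so $J\ge\mu_j/2$. Apply Lemma 4.

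(b) Let $N$ be large and put $\eta=L/(2N)$. With probability $1-\eta$, run the spread three-step parity problem built for influence $L/2$. Its conditional mean return is $f_1=\mu\bar A_1\bar A_2\bar A_3$, where $\mu=\min(1,L/6)^{3/2}$ and the $\bar A_i$ are the block averages. With probability $\eta$, let the state record every action, and let the return be $-(1-\eta)f_1/\eta$, clipped to $[-1,1]$.

The expected influence is at most $L/2+\eta N=L$, and $J\ge(1-\eta)\mu-\eta$. Also $f=0$ unless some $|\bar A_i|$ exceeds $\eta^{1/3}$. Hoeffding's inequality gives $\mathbb E_b[f^2]\le6\exp(-\lfloor N/3\rfloor \eta^{2/3}/2)$. Apply Lemma 4. □

Part (a) shows that the growth rate of the exponent in Theorem 5(c) is already forced by jump processes whose influence is spread evenly over time.

## 7. Conclusion and future work

Under bounded influence, off-policy evaluation to fixed accuracy has polynomial cost in the number of steps, without bootstrapping or a model. The exponent is an integer at all but a discrete set of accuracies. Each additional power of $N$ in the data makes one more order of provisional weights usable, and between consecutive powers no estimator improves asymptotically on the best combination of those orders.

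Several questions remain. We characterized $\omega_k$ by duality and located it within a factor $e^{(k+1)/2}$, but we have no closed form for it or for $\boldsymbol\beta^*$. The lower bounds are worst cases over state spaces of unrestricted size, and small or structured state spaces can be easier. Deterministic dynamics, action-dependent diffusion coefficients, and policies that remember past actions generally do not satisfy (1) with $L$ independent of $N$. Our forward and backward views agree exactly only under offline updating. The analysis is also confined to episodic problems with a fixed target policy, and we have not treated continuing problems or control.
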